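# Tracking Without Emulation: Max-Weight Scheduling with Delayed State Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedulers usually act on queue lengths that are out of date. Liu and Modiano proposed an emulator for following a given policy under observation delay. They also showed that the naive approach, which feeds old queue lengths directly to the policy, can fail. We determine for which queue weights the naive approach is enough.

Consider a multi-hop network with bounded integer arrivals and services, in which the current channel state is known. For Max-Weight, back-pressure and drift-plus-penalty, we prove that the backlogs produced by observations at most $D$ slots old stay within $O(D)$ of the ideal backlogs at all times. The bound holds for every arrival and channel sequence, and it does not depend on the load. Its constant is exponential in the number of queues. This is unavoidable for worst-case arrivals, even with a constant channel.

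We then consider policies that weigh each queue by a strictly increasing function $f$ of its length. The gap is bounded on all such networks and inputs if and only if $f$ is uniformly linear at large scales. For every other $f$, there are a seven-queue network and an arrival sequence on which one slot of delay turns a finite average backlog into a divergent backlog.

## 1 Introduction

A wireless service provider often schedules traffic over equipment that it does not own. It learns the backlogs there from reports that are late, infrequent and rounded. The standard scheduling policies, however, are analyzed with exact backlogs. These include serving the longest connected queue (LCQ) [3], joining the shortest queue (JSQ), maximum weight matching (MWM), back-pressure [2] and drift-plus-penalty [4]. We ask how much of their performance survives when the backlogs are stale.

Liu and Modiano [1] posed this as a tracking problem. They compare the real system with an ideal system that runs the same policy without delay. Their Universal Tracking (UT) algorithm runs the policy on an emulated network. In the uplink with stationary channels, it adds at most $D$ times the arrival rate to the mean backlog. UT needs the complete arrival sequence, and adversarial and multi-hop networks are left as future work in [1].

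The *naive approach* needs only the latest reports. In [1] it destabilizes a threshold policy, and it does worse than UT in simulations of LCQ, JSQ and MWM. This leaves open whether its gap is bounded for those policies. The real and ideal systems may disagree in a constant fraction of the slots, and near capacity they may run for a very long time without emptying.

Earlier work gives weaker guarantees. Lyapunov arguments show that bounded staleness preserves stability for a wide class of weight functions [5]. For Max-Weight at distance $\varepsilon$ from capacity, they add a term of order $D/\varepsilon$ to the mean backlog bound [4, 6]. Neely [7] uses the same approximation argument for arbitrary sample paths. These bounds do not compare the two systems, and $D/\varepsilon$ diverges at capacity. For load balancing, delayed or approximate information can preserve first-order heavy-traffic optimality [8, 9].

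The closest result is due to Sharifnassab, Tsitsiklis and Golestani [10]. For fixed service sets and routes, they bound the distance between Max-Weight and its fluid solution by a multiple of the cumulative deviation of the arrivals from their mean. That deviation grows without bound for typical random arrivals. Related results in continuous time are the Lipschitz property of normal reflection in a polyhedron [11] and examples of convex gradient flows with unbounded sensitivity [12].

We prove the following for networks with bounded integer arrivals and services and known current channel states.

- **The naive approach tracks Max-Weight.** With $n$ queues and action sets of diameter at most $\rho$, the two backlog vectors never differ by more than $n\rho^n$ times a term linear in $D$ (Theorems 1 and 2). Arrivals and channels may be adversarial, the network may be multi-hop, and each controller may have its own delays.
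- **The exponential factor is necessary.** It appears for worst-case arrivals even with a constant channel, where the per-queue gap of UT does not grow with $n$ (Theorem 3).
- **Only essentially linear weights have this property.** Theorem 4 gives a necessary and sufficient condition on a strictly increasing weight function. It excludes $q^\alpha$ for every positive $\alpha\ne1$, as well as $\log(1+q)$ and $q\log(1+q)$.
- **The four policies simulated in [1] fall into three classes.** The worst-case gap per queue is at most linear in $n$ for JSQ and for LCQ with equal rates. On switches with arbitrary ON/OFF links, it is finite but at least exponential for MWM, and infinite for greedy maximal matching (Theorems 5 and 6).

Our main observation is that the difference between two Max-Weight systems moves like the weight vector of a perceptron. That such a vector stays bounded is the perceptron cycling theorem [13, 14], of which Amaldi and Hauser [15] gave quantitative versions. We prove the explicit bound that we need for integer vectors.

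Section 2 treats linear weights and compares the naive approach with UT. Section 3 treats general weights, and Section 4 treats the classic policies. Section 5 concludes. Full proofs are in the appendices.

## 2 Linear Weights

### 2.1 System Model

The network has $n$ queues and $m$ controllers. The backlog at the start of slot $t$ is $Q(t)\in\mathbb Z_+^n$. A vector $A(t)\in\mathbb Z_+^n$ then arrives, and we write $W(t)=Q(t)+A(t)$.

Controller $c$ picks an action $s_c(t)$ from a finite nonempty set $S_c(t)\subset\mathbb Z^n$. This set describes the current channel state and is known to the controller. Entry $i$ of an action is the net number of packets removed from queue $i$. For example, forwarding one packet from $i$ to $j$ is $e_i-e_j$. Links that interfere belong to the same controller. Uncontrollable nodes offer a further service $B(t)\in\mathbb Z_+^n$. As in [1],

$$
Q(t+1)=\Big[W(t)-\sum_{c=1}^m s_c(t)-B(t)\Big]^+ . \tag{1}
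$$

Under (1), a link with too few packets sends dummy packets. Theorem 2(c) treats networks without them.

The *Max-Weight policy* $\pi$ lets each controller maximize

$$
\langle W(t),s\rangle-p_{c,t}(s)\qquad\text{over } s\in S_c(t), \tag{2}
$$

with ties broken arbitrarily. The penalty $p_{c,t}$ is any real function. Zero penalties give MWM, back-pressure, JSQ and LCQ with equal rates. Taking $p_{c,t}$ to be $V$ times a cost, such as power or negative utility, gives drift-plus-penalty.

An *input* is a sequence of arrivals, uncontrollable services, action sets and penalties. All norms are Euclidean unless marked otherwise. We assume that every $S_c(t)$ has diameter at most $\rho$, where $\rho\ge1$. We also assume that

$$
\|A(t)\|\le a,\qquad \Big\|B(t)+\sum_c s_c\Big\|\le a
$$

for all choices of actions. We make no assumption on statistics or load.

The *ideal system* applies (2) and has backlog $Q^\pi$. The *naive system* has the same input and initial backlog, but controller $c$ replaces $W(t)$ in (2) by a *view* $\widehat W_c(t)$ with

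$$
\|\widehat W_c(t)-W(t)\|\le\delta .
$$

Observations are *at most $D$ slots old* if entry $i$ of each view equals $W_i(t-d)$ for some $0\le d\le D$. The age $d$ may depend on $c$, $i$ and $t$, and we set $W(t)=Q(0)$ for $t<0$. Since $\|W(t+1)-W(t)\|\le2a$, we may then take $\delta=2aD$. The *delay is exactly $D$* if every view equals $W(t-D)$.

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Numbers of queues and controllers |
| $Q,\ Q^\pi$ | Backlogs of the naive and ideal systems |
| $W,\ W^\pi$ | The same backlogs after arrivals |
| $\rho$ | Bound on the diameter of each action set |
| $a$ | Bound on the arrivals and net service in one slot |
| $D,\ \delta$ | Bounds on the age and the error of a view |

### 2.2 Our Approach

We study the difference $z=Q-Q^\pi$ directly. Take two queues that share a unit-rate server. Suppose that the naive system serves queue 1 while the ideal system serves queue 2. Then $z_1\ge z_2-2\delta$, and the disagreement moves one unit from $z_1$ to $z_2$. So once $z_1$ and $z_2$ are far apart, disagreements can only bring them closer.

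In general, a disagreement adds to $z$ a vector $w$ with $\langle z,w\rangle\le\rho\delta$. This alone allows $\|z\|^2$ to grow by a constant in every slot. The following form of the perceptron cycling theorem shows that such growth cannot continue when the steps are bounded integer vectors.

**Lemma 1.** *Let $\rho\ge1$ and $K\ge0$. Let $z_0,z_1,\ldots\in\mathbb R^n$ have steps $w_k=z_k-z_{k-1}$ that satisfy*

$$
w_k\in\mathbb Z^n,\qquad \|w_k\|\le\rho,\qquad \langle z_k,w_k\rangle\le K .
$$

*Then $\|z_k\|^2\le\|z_0\|^2+(n\rho^{n-1}K)^2$ for every $k$.*

*Proof outline:* A step inside a subspace $L$ does not change the distance to $L$. We assign a radius $r(L)$ to each subspace spanned by possible steps, and show that $\max_L\{\operatorname{dist}(z,L)^2+r(L)^2\}$ never increases. The radius is inversely proportional to the covolume of the lattice $L\cap\mathbb Z^n$, so the losses caused by small angles telescope. See Appendix A.

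### 2.3 Performance Analysis

Call a run of (1) *$\Delta$-accurate* if every action comes within $\Delta$ of the maximum in (2), evaluated at that run's own $W(t)$. We first compare any two accurate runs.

**Theorem 1.** *Let $Q$ be a $\Delta$-accurate run with arrivals $A$, and let $Q'$ be a $\Delta'$-accurate run with arrivals $A'$. Suppose that their inputs are otherwise equal, and that $\|\sum_{\tau<t}(A(\tau)-A'(\tau))\|\le E$ for all $t\le T$. Then, for all $t\le T$,*

$$
\|Q(t)-Q'(t)\|\le\|Q(0)-Q'(0)\|+E+n\rho^{n-1}\big(\Delta+\Delta'+\rho E+m\rho^2\big).
$$

*Proof outline:* Adding the two accuracy inequalities cancels the penalties and gives the hypothesis of Lemma 1. The positive part in (1) only moves coordinates of the difference toward zero. See Appendix B.

The ideal system is $0$-accurate and the naive system is $\rho\delta$-accurate. This yields our tracking guarantee.

**Theorem 2.** *Let $G=n\rho^n(\delta+m\rho)$. The following hold for every input.*

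*(a) We have $\|Q(t)-Q^\pi(t)\|\le G$ for all $t$. In particular, if observations are at most $D$ slots old, then*

$$
\sup_t\|Q(t)-Q^\pi(t)\|\le n\rho^n(2aD+m\rho).
$$

*(b) Suppose that the penalties equal $V>0$ times a cost. Let $P(t)$ and $P^\pi(t)$ be the total costs of the two systems in slot $t$. Then*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(P(t)-P^\pi(t)\big)\le\frac{4aG+a^2+m\rho\delta}{V}.
$$

*(c) Suppose that each controller chooses nonnegative integer link flows of total size at most $b$ from a downward-closed set, and that its penalty is nondecreasing in the flows. Suppose also that no dummy packets are sent: the flows out of a queue are reduced, in any way, when they exceed its content. Then (a) holds with $2nmb^2\rho^{n-1}$ added to the bound.*

*Proof outline:* Part (a) is a case of Theorem 1. Part (b) follows by summation by parts. For (c), a reduction occurs only at a short queue, so it loses a bounded amount of weight. See Appendix C.

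Theorem 2 holds on every sample path, so it also covers inputs chosen by an adversary who watches the system. For random inputs, every mean and every quantile of a queue length differs from its ideal value by at most $G$, at every load and for every $V$.

The theorem also transfers heavy-traffic results. Fix $n$, $m$, $\rho$ and $a$, and let the distance $\varepsilon$ from capacity tend to zero. If $\varepsilon D\to0$, then every limit of $\varepsilon Q^\pi$ is also the limit of $\varepsilon Q$. No resource pooling condition is needed. For a large network at moderate load, the classical $O(D/\varepsilon)$ term can still be smaller than $G$.

### 2.4 Comparison with Universal Tracking

The gap of UT has no exponential factor. For the naive approach, this factor cannot be removed.

**Theorem 3.** *Let $n\ge3$, $b\ge2$ and $D\ge1$ be integers. There is a single-hop network with $n$ queues, one controller, no penalties and a constant action set of diameter at most $3b$ with the following property. For some initial backlog and some arrival sequence with at most $b+2$ packets per queue and slot, the naive system with delay exactly $D$ satisfies*

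$$
Q(t)\ge Q^\pi(t)\quad\text{and}\quad\max_i\big(Q_i(t)-Q_i^\pi(t)\big)\ge b^{\,n-2}D
$$

*for all sufficiently large $t$.*

*Proof outline:* A delayed controller repeats a corrective action $D$ times too often, which creates a difference at one queue. Comparisons of $bW_j$ with $W_{j+1}$ then pass this difference along a chain, multiplying it by about $b$ at each queue. See Appendix D.

On this network, UT adds at most $(b+2)D$ to each average backlog [1, Theorem 1]. Its additive gap is therefore exponentially smaller. Theorem 3 also shows that the base $\rho$ in Theorem 2 is correct up to an absolute constant.

Andrews and Zhang [16] showed earlier that adversarial channels can make the backlog of Max-Weight itself exponential. The ideal backlog in our example is also exponentially large. What Theorem 3 measures is the extra backlog caused by delay.

## 3 General Weights

### 3.1 System Model

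Let $f:\mathbb Z_+\to\mathbb R_+$ be strictly increasing, and apply it to vectors entry by entry. In this section, $\pi$ is the policy that replaces $W(t)$ by $f(W(t))$ in (2). The naive system uses $f(\widehat W_c(t))$. The rest of the model is unchanged.

We call $f$ *uniformly linear at large scales* if there is $\kappa>0$ such that, for every $\eta>0$, some finite $K_\eta$ satisfies

$$
\Big|\frac{f(x)-f(y)}{\kappa}-(x-y)\Big|\le\eta|x-y|+K_\eta\qquad\text{for all }x,y\in\mathbb Z_+ . \tag{3}
$$

For example, $q+\sqrt q$ satisfies (3). Condition (3) forces $f(q)/q\to\kappa$, so it excludes logarithmic and exponential weights and every power other than the first.

### 3.2 Performance Analysis

**Theorem 4.** *Let $f:\mathbb Z_+\to\mathbb R_+$ be strictly increasing.*

*(a) Suppose that $f$ satisfies (3) and that observations are at most $D$ slots old. Then, on every network and for every input,*

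$$
\sup_t\|Q(t)-Q^\pi(t)\|\le2n\rho^n\big(4aD+\sqrt n\,K_\eta+m\rho\big),\qquad\text{where }\eta=\frac1{2n\rho^n}.
$$

*(b) Suppose that $f$ does not satisfy (3). Then there is a single-hop network with seven queues, one controller, four fixed actions and no penalties with the following property. For some initial backlog and some bounded arrival sequence, with delay exactly one,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\|Q^\pi(t)\|_1<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\|Q(t)\|_1=\infty .
$$

*Proof outline:* In (a), the nonlinearity acts as an observation error equal to a small multiple of the gap, which can be absorbed into the left side. In (b), $f$ is steeper on some long intervals than on others. We place one queue on a steep interval and another on a flat one. The two systems then disagree in a way that exchanges $k$ units of difference at the first queue for $k+1$ units at the second. Swapping the roles of the queues yields a net gain, and the process repeats forever. See Appendix E.

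The arrivals in (b) leave no spare capacity, so there is no conflict with stability results such as [5]. The channel is constant, so UT keeps the average backlog finite on the same input.

## 4 Classic Policies

### 4.1 Uplink and Downlink

For LCQ with a common rate $C$, the actions are $0$ and the vectors $Ce_i$ of the connected queues. For JSQ, they are the vectors $-M(t)e_i$ of the connected queues, where $M(t)$ is the size of the batch to be dispatched. In both cases the exponential factor disappears.

**Theorem 5.** *In the model of Section 2.1, suppose that any two actions in the same set $S_c(t)$ differ by a multiple of some $e_i$ or some $e_i-e_j$. Then, for every input and every $t$,*

$$
\|Q(t)-Q^\pi(t)\|_\infty\le2n(\delta+m\rho).
$$

*Proof outline:* A disagreement cannot move difference into a coordinate from a much smaller one. This bounds the sum of the $k$ largest coordinates for every $k$. See Appendix F.

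### 4.2 Matching

An $N\times N$ switch has one queue for each link. In each slot, an arbitrary set of links is ON, and a matching of ON links is served at unit rate. MWM chooses a matching of largest total backlog. Greedy maximal matching (GMM) repeatedly adds the ON link with the longest queue among those that share no port with a chosen link.

**Theorem 6.** *Consider a switch that starts empty, receives at most six packets per slot, and has delay exactly $D\ge1$. Take the supremum of $\|Q(t)-Q^\pi(t)\|_\infty$ over all times, arrival sequences and ON/OFF sequences.*

*(a) If $\pi$ is MWM and $N\ge3$, the supremum lies between $2^{(N-1)\lfloor N/3\rfloor}D$ and $2^{O(N^2\log N)}D$.*

*(b) If $\pi$ is GMM and $N\ge2$, the supremum is infinite.*

*Proof outline:* When one link competes with two others, MWM lets it acquire the sum of their differences. This doubling can be repeated on about a third of the links. Under GMM, a link can gain difference from a comparison that its own backlog does not affect, so nothing limits the gain. See Appendix G.

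## 5 Conclusion

With bounded integer arrivals and services and known channel states, Max-Weight needs no emulator to stay within a constant of its ideal trajectory. This holds at every load, in multi-hop networks and under adversarial inputs. Among strictly increasing weight functions, the property characterizes those that are uniformly linear at large scales. Emulation remains useful: it can reduce the worst-case gap exponentially for linear weights, and from infinite to finite for the others.

Our lower bounds use specially designed inputs. We do not know whether, for i.i.d. inputs, the mean gap of Max-Weight is polynomial in $n$ uniformly in the load. The logarithmic factor in the exponent of Theorem 6(a) also remains open.

## Appendices

### A Proof of Lemma 1

Let $\mathcal L$ be the finite family of subspaces spanned by integer vectors of norm at most $\rho$, including $\{0\}$. For $L\in\mathcal L$, let $d(L)$ be the covolume of the lattice $L\cap\mathbb Z^n$ in $L$, with $d(\{0\})=1$. If $\dim L=k$, then

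$$
1\le d(L)\le\rho^k .
$$

The lower bound holds because $d(L)^2$ is a positive integer Gram determinant. For the upper bound, $k$ independent integer vectors of norm at most $\rho$ in $L$ generate a sublattice. Its covolume is at least $d(L)$, and it is at most $\rho^k$ by Hadamard's inequality.

For $\dim L=k$, define

$$
r(L)=\frac{k\rho^{k-1}K}{d(L)},\qquad\text{and let}\qquad \Psi(z)=\max_{L\in\mathcal L}\big\{\operatorname{dist}(z,L)^2+r(L)^2\big\}.
$$

Let $w\notin L$ be an integer vector of norm at most $\rho$. Put $L'=L+\mathbb Rw$ and $h=\operatorname{dist}(w,L)$. The lattice $(L\cap\mathbb Z^n)+\mathbb Zw$ has covolume $h\,d(L)$ and lies in $L'\cap\mathbb Z^n$. Hence $d(L')\le h\,d(L)$, and

$$
\frac{\rho\,r(L)+K}{h}\le\frac{k\rho^kK+K\,d(L)}{d(L')}\le r(L'). \tag{4}
$$

Now consider a step $z'=z+w$ with $\langle z',w\rangle\le K$. We claim that $\Psi(z')\le\Psi(z)$.

Among the subspaces that attain $\Psi(z')$, choose $L$ of largest dimension. Write $r=r(L)$, and let $\Pi$ be the orthogonal projection onto $L$. Comparing $L$ with $\{0\}$ gives $\|\Pi z'\|\le r$. It suffices to show that $\operatorname{dist}(z,L)\ge\operatorname{dist}(z',L)$. This is clear if $w\in L$.

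Otherwise, write $w=\Pi w+he$, where $h>0$ and $e$ is a unit vector orthogonal to $L$. Put $u=\langle z',e\rangle$ and $L'=L+\mathbb Rw$. Then $\operatorname{dist}(z',L')^2=\operatorname{dist}(z',L)^2-u^2$. Since $L'$ does not attain $\Psi(z')$,

$$
r(L')^2<r^2+u^2 . \tag{5}
$$

Suppose that $u\ge0$. We have $hu=\langle z',w\rangle-\langle\Pi z',\Pi w\rangle\le K+r\|\Pi w\|$. Using $h^2+\|\Pi w\|^2\le\rho^2$, we get

$$
h^2(r^2+u^2)\le h^2r^2+\big(K+r\|\Pi w\|\big)^2\le(\rho r+K)^2 .
$$

By (4), this contradicts (5). Therefore $u<0$, and

$$
\operatorname{dist}(z,L)^2=\operatorname{dist}(z',L)^2-u^2+(u-h)^2>\operatorname{dist}(z',L)^2 .
$$

This proves the claim. Since $r(L)\le n\rho^{n-1}K$ for all $L$,

$$
\|z_k\|^2\le\Psi(z_k)\le\Psi(z_0)\le\|z_0\|^2+(n\rho^{n-1}K)^2 .\qquad\blacksquare
$$

### B Proof of Theorem 1

Put $U(t)=\sum_{\tau<t}(A(\tau)-A'(\tau))$ and $z(t)=Q(t)-Q'(t)-U(t)$. Fix $t<T$ and omit it where possible. Then $W-W'=z(t)+U(t+1)$.

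Let $w_c=s_c'-s_c$, which is an integer vector of norm at most $\rho$. Accuracy of the two runs gives

$$
\langle W,w_c\rangle\le p_c(s_c')-p_c(s_c)+\Delta,\qquad-\langle W',w_c\rangle\le p_c(s_c)-p_c(s_c')+\Delta' .
$$

Adding these inequalities,

$$
\langle W-W',w_c\rangle\le\Delta+\Delta' . \tag{6}
$$

This is the only property of the actions used below.

Set $K=\Delta+\Delta'+\rho E+m\rho^2$. Starting from $z(t)$, add $w_1,\ldots,w_m$ one at a time. The point reached after step $c$ is

$$
W-W'-U(t+1)+w_1+\cdots+w_c .
$$

By (6), its inner product with $w_c$ is at most $K$.

After $m$ steps we are at $X-X'-U(t+1)$, where $X$ and $X'$ are the vectors inside the positive part in (1). The integer $[X_i]^+-[X_i']^+$ lies between $0$ and $X_i-X_i'$. We can therefore reach $z(t+1)$ by steps $w=\pm e_i$ that move coordinates of $X-X'$ toward zero without crossing it. After such a step, the point has the form $\xi-U(t+1)$ with $\langle\xi,w\rangle\le0$. Its inner product with $w$ is at most $E\le K$.

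Joining these paths over all slots and applying Lemma 1 gives $\|z(t)\|\le\|z(0)\|+n\rho^{n-1}K$. Since $\|U(t)\|\le E$, the theorem follows. $\blacksquare$

### C Proof of Theorem 2

**(a)** Replacing $W$ by a view changes the difference between the objectives of two actions by at most $\rho\delta$. Apply Theorem 1 with $\Delta=\rho\delta$ and $\Delta'=E=0$.

**(b)** Let $s$ and $s^\pi$ be the total actions in slot $t$, and let $z=Q-Q^\pi$. Accuracy of the naive run gives

$$
V\big(P(t)-P^\pi(t)\big)\le\langle W(t),s-s^\pi\rangle+m\rho\delta .
$$

Let $Y=[s+B-W]^+$ be the unused service, and define $Y^\pi$ in the same way. Then

$$
s-s^\pi=z(t)-z(t+1)+Y-Y^\pi .
$$

We have $\langle W,Y^\pi\rangle\ge0$. If $Y_i>0$, then both $W_i$ and $Y_i$ are at most $s_i+B_i$, so $\langle W,Y\rangle\le a^2$. Finally, since $z(0)=0$,

$$
\sum_{t<T}\langle W(t),z(t)-z(t+1)\rangle=\sum_{t=1}^{T-1}\langle W(t)-W(t-1),z(t)\rangle-\langle W(T-1),z(T)\rangle .
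$$

By (a), the right side is at most $2aGT+(\|Q(0)\|+2aT)G$. Divide by $VT$ and let $T\to\infty$.

**(c)** The reduced flows are feasible actions, and the network obeys (1) with them. A flow out of queue $i$ is reduced only if $W_i<mb$. Removing one unit of it lowers the objective (2) by at most $W_i$. Each controller loses at most $b$ units, so each run loses at most $mb^2$ in accuracy. Apply Theorem 1 with $\Delta=\rho\delta+mb^2$, $\Delta'=mb^2$ and $E=0$. $\blacksquare$

### D Proof of Theorem 3

**Steering two systems with one arrival sequence.** We describe the method for a general weight function $f$, because Appendix E uses it too. The delay is exactly $D$.

Fix an integer $\beta\ge2$ and a finite set $\mathcal V$ of integer vectors with entries in $[-\beta,\beta]$. The actions are $\beta\mathbf 1$ and $\beta\mathbf 1+v$ for $v\in\mathcal V$. They are nonnegative, so the network is single-hop. We take $B=0$, zero penalties and $A(0)=0$. Write

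$$
x=W(t),\qquad y=W^\pi(t),\qquad z=x-y=Q(t)-Q^\pi(t).
$$

The *score* of $v$ at a vector $w$ is $\langle f(w),v\rangle$. We call $w$ *quiet* if all its scores are negative. A controller that sees a quiet vector takes the action $\beta\mathbf 1$. If it sees a positive score for $v$ and negative scores otherwise, it takes $\beta\mathbf 1+v$, and we say that it *fires* $v$. No other case will occur, so ties play no role.

While neither system fires, coordinate $i$ of each follows $w_i\mapsto[w_i-\beta]^++A_i$. This gives two operations.

- *Shift.* If $x_i,y_i\ge\beta$, then $\beta+d$ arrivals change both by $d$. We use only $|d|\le2$. Taking $d=0$ holds the queue in place.
- *Flush to level $\varphi<\beta$.* If $x_i,y_i\ge\varphi$, then $\varphi$ arrivals per slot bring both monotonically down to $\varphi$ and hold them there. This sets $z_i=0$. One slot with $\beta$ arrivals lifts both to $\beta$, after which shifts can resume.

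A firing of $v$ additionally subtracts $v$ from that system's vector, provided that the queues in the support of $v$ have level at least $2\beta$. This will always be the case.

We keep $x$ and $y$ quiet except during the following two maneuvers. After the shifts of a maneuver, we hold all queues for $2D+1$ slots.

- *Dip.* Suppose that a shift leaves $y$ quiet, makes the score of $v$ positive at $x$, and leaves the other scores negative. Suppose also that $x-v$ is quiet. Make the shift and undo it in the next slot. The ideal system never fires. The naive system fires once, $D$ slots after the shift. Thus $z$ becomes $z-v$.
- *Overshoot.* Suppose that a shift, taking effect in slot $t$, makes the score of $v$ positive in both systems and leaves the other scores negative. Suppose also that subtracting $v$ between $1$ and $D+1$ times from the shifted vectors gives quiet vectors. Make the shift and keep it. The ideal system fires once, in slot $t$. The naive vector is unchanged in slots $t,\ldots,t+D$, so the naive system fires in slots $t+D,\ldots,t+2D$. Thus $z$ becomes $z-Dv$.

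**The network.** Let $f$ be the identity and let $\beta=b$. Number the queues $0,\ldots,n-1$, and let $\mathcal V$ consist of

$$
v_0=b(e_0-e_1),\qquad v_j=be_j-e_{j+1}\quad(1\le j\le n-2).
$$

The action set has diameter at most $2\sqrt2\,b\le3b$.

Given $z$, call $y$ *admissible* if $y$ and $y+z$ are quiet and have all entries at least $2\beta$. These conditions bound each coordinate from below, either by a constant or by an increasing function of the previous coordinate. So the coordinatewise maximum of two admissible vectors is admissible. We can pass from an admissible vector to a larger one by raising the coordinates in the order $n-1,\ldots,0$, and this path can be reversed. Shifts therefore connect any two admissible vectors.

By choosing $y_0,y_1,\ldots$ in turn, we can make the levels as large and the scores as negative as we wish. In each operation below, we first do this for all levels and for all scores that we do not specify. Those scores then stay negative throughout the operation. We start from an admissible $Q(0)$, with $z=0$.

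*Pump.* Flush queue 0 to level 0, and then flush queue 1 to level 1. Restore queue 1 to its earlier ideal level $\ell$, and raise queue 0 to $\ell-1$. Both systems stay quiet, and now $z_0=z_1=0$. Shifting queue 0 to $\ell+1$ causes an overshoot of $v_0$. Flush queue 0 again and raise it to $2\beta$. The result is $(z_0,z_1)=(0,bD)$, with the other coordinates of $z$ unchanged.

*Transfer $j$, for $1\le j\le n-2$.* Suppose that $bz_j-z_{j+1}\ge2$. Choose $y$ so that the score of $v_j$ at $x$ is $-1$. Its score at $y$ is then at most $-3$. Lowering queue $j+1$ by 2 for one slot is a dip. It lowers $z_j$ by $b$ and raises $z_{j+1}$ by 1.

Put $g_1=bD$ and $g_{j+1}=bg_j-1$. We claim that, from any $z$, finitely many operations achieve $z_j\ge g_j$ without changing the later coordinates. The pump does this for $j=1$. For $j+1$, as long as $z_{j+1}<g_{j+1}$, achieve $z_j\ge g_j$ and then apply transfer $j$. This proves the claim.

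Apply the claim for $j=n-1,n-2,\ldots,1$, and then hold all queues forever. We obtain $z_0=0$ and $z_j\ge g_j$ for all $j\ge1$. Since $g_{j+1}-1\ge b(g_j-1)$ and $g_1-1\ge D$, we have $g_{n-1}\ge b^{\,n-2}D$. $\blacksquare$

### E Proof of Theorem 4

**(a)** Put $z=Q-Q^\pi$, $\delta=2aD$ and $M=\max_{t\le T}\|z(t)\|$. Let $w_c=s_c^\pi-s_c$. Adding the two optimality conditions gives $\langle f(\widehat W_c)-f(W^\pi),w_c\rangle\le0$. By (3), for $t<T$,

$$
\Big\|\frac{f(\widehat W_c)-f(W^\pi)}{\kappa}-z\Big\|\le\delta+\eta(M+\delta)+\sqrt n\,K_\eta .
$$

So (6) holds with right side $\rho(\eta M+2\delta+\sqrt n\,K_\eta)$. Appendix B now gives

$$
M\le n\rho^n\big(\eta M+2\delta+\sqrt n\,K_\eta+m\rho\big).
$$

Since $n\rho^n\eta=1/2$ and $T$ is arbitrary, (a) follows.

**(b) Step 1: steep and flat intervals.** We claim that there is an integer $k\ge1$ with the following property. For every $h\ge k+1$ and every $u_0$, there are integers $u,u'\ge u_0$ with

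$$
k\big(f(u+h)-f(u+1)\big)>(k+1)\big(f(u'+h)-f(u')\big). \tag{7}
$$

To see this, define

$$
\kappa_+=\inf_{h\ge1}\limsup_{u\to\infty}\frac{f(u+h)-f(u)}h,\qquad\kappa_-=\sup_{h\ge1}\liminf_{u\to\infty}\frac{f(u+h)-f(u)}h .
$$

Telescoping gives $\kappa_-\le\liminf f(u)/u\le\limsup f(u)/u\le\kappa_+$.

Suppose that both equal some $\kappa\in(0,\infty)$. For each $\eta\in(0,1)$, there are then $h$ and $h'$ such that, for all large $u$,

$$
f(u+h)-f(u)\le(1+\eta)\kappa h,\qquad f(u+h')-f(u)\ge(1-\eta)\kappa h' .
$$

Split any interval into blocks of length $h$ or $h'$. By monotonicity, the incomplete block and the small values of $u$ contribute only a bounded error. This gives (3), contrary to assumption. Three cases remain.

- If $\kappa_-=0$, take $k=1$ and any $u\ge u_0$. The left side of (7) is positive, and the right side can be made arbitrarily small.
- If $\kappa_+=\infty$, take $k=1$ and any $u'\ge u_0$. The left side can be made arbitrarily large.
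- If $0<\kappa_-<\kappa_+<\infty$, choose $k$ with $k^2\kappa_+>(k+1)^2\kappa_-$. The upper limit of the left side is at least $k(h-1)\kappa_+$. The lower limit of the right side is at most $(k+1)h\kappa_-$. The former is larger because $(h-1)/h\ge k/(k+1)$.

**Step 2: the network.** We use the method of Appendix D with $D=1$ and $\beta=2(k+1)$. The queues are $0,1,2,1',2',1'',2''$. For $i\in\{1,2\}$, write $j=3-i$. The set $\mathcal V$ consists of

$$
v_0=(k+1)(2e_0-e_1-e_2),\qquad v_i=k(e_i-e_{i'})-(k+1)(e_j-e_{i''})\quad(i=1,2).
$$

The score of $v_0$ at $w$ is negative whenever $w_0<\min(w_1,w_2)$. The score of $v_i$ is negative under either of the following conditions:

- **(C1)** $w_{i'}>w_i$ and $w_{i''}\le w_j$.
- **(C2)** $w_1=w_2>0$ and $w_{i''}=0$.

We say that the systems are *at rest with gap $h$* if $y_1=y_2=3\beta$, $x_1=x_2=3\beta+h$, and the other five queues are at level 0 in both systems. Both vectors are then quiet, and this state can be held for any length of time.

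Start at rest with gap 0. Raise queue 0 to $3\beta-1$, and then shift it to $3\beta+1$. This causes an overshoot of $v_0$, during which (C2) holds. It gives $z_1=z_2=k+1$. Flush queue 0 to level 0, and shift queues 1 and 2 back together. The systems are now at rest with gap $k+1$.

**Step 3: one round.** Suppose that the systems are at rest with gap $h\ge k+1$. Choose $u,u'\ge2\beta$ satisfying (7), and choose $\Lambda>\max(u,u',3\beta)+h+k+3$. Raise queues $1'$ and $2'$ to $\Lambda$. Both systems stay quiet by (C2).

Carry out the following first for $i=1$ and then for $i=2$. At the start of each pass, we will have $z_i\ge h$, $0\le z_j\le h$ and $z_{i'}=z_{i''}=0$.

1. Shift $y_i$ to $u$ and $y_j$ to $u'$. Then raise queue $i''$ to $u'$. Both systems stay quiet by (C1).
2. If queue $i'$ has level $\ell$, the score of $v_i$ at $x$ is
$$
k\big(f(u+z_i)-f(\ell)\big)-(k+1)\big(f(u'+z_j)-f(u')\big).
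$$
This is strictly decreasing in $\ell$. It is positive at $\ell=u+1$ by (7), and negative for $\ell>u+z_i$. Let $\ell^*$ be the largest level at which it is positive. It is negative at every level from $\ell^*+2$ on.
3. Lower queue $i'$ to $\ell^*+2$, and dip to $\ell^*$. The ideal vector stays quiet by (C1), because $\ell^*>u$. Subtracting $v_i$ from $x$ lowers the score of $v_i$, and the score of $v_j$ stays negative by (C1). So the naive system fires once, and $z$ becomes $z-v_i$.
4. Raise $y_{i'}$ back to $\Lambda$, and flush queue $i''$ to level 0. Both changes only lower the score of $v_i$.

The two passes change $(z_1,z_2)$ as follows:

$$
(h,h)\ \longrightarrow\ (h-k,\ h+k+1)\ \longrightarrow\ (h+1,\ h+1).
$$

Now shift $y_1$ and $y_2$ to $3\beta$, using (C1). Then flush queues $1'$ and $2'$ to level 0, using (C2). The systems are at rest with gap $h+1$.

**Step 4: repetition.** Perform a round for each $h\ge k+1$ in turn. Before each round, rest for as many slots as the sum of $\|Q^\pi(t)\|_1$ over that round. The ideal backlog at rest is at most $6\beta$, so its long-run average is at most $6\beta+1$. From round $h$ on, $Q_1(t)\ge z_1\ge h-k$. Hence the naive backlog tends to infinity. No queue ever receives more than $\beta+2$ packets in a slot. $\blacksquare$

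### F Proof of Theorem 5

Number the queues $1,\ldots,n$, and put $z=Q-Q^\pi$. Add a formal index 0, with $e_0=0$ and with coordinate 0 of every vector equal to zero.

Each nonzero $w_c=s_c^\pi-s_c$ has the form $\theta(e_i-e_j)$ with $\theta>0$. The optimality conditions give $\langle\widehat W_c-W^\pi,w_c\rangle\le0$, so $z_i-z_j\le2\delta$. Fix any $K>2(\delta+m\rho)$, and let $\tilde z=z(t)+\sum_cw_c$. Then $\tilde z_i-\tilde z_j<K$ for each such pair $(i,j)$.

Define

$$
\Phi(z)=\max_{I\subseteq\{1,\ldots,n\}}\Big\{\sum_{i\in I}z_i-K\sum_{r=1}^{|I|}(n+1-r)\Big\}.
$$

Let $I$ attain $\Phi(\tilde z)$, and let $k=|I|$. Removing or adding one element shows that

$$
\tilde z_i\ge K(n+1-k)\quad(i\in I),\qquad\tilde z_j\le K(n-k)\quad(j\notin I).
$$

The second inequality also holds for $j=0$. So no $w_c$ has $i\in I$ and $j\notin I$. It follows that $\sum_{i\in I}\tilde z_i\le\sum_{i\in I}z_i(t)$, and hence $\Phi(\tilde z)\le\Phi(z(t))$.

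Each $z_i(t+1)$ lies between 0 and $\tilde z_i$, and a set that attains $\Phi$ contains only positive coordinates. Hence $\Phi(z(t+1))\le\Phi(\tilde z)$.

Since $\Phi(0)=0$, taking $I=\{i\}$ gives $z_i(t)\le nK$ for all $t$. The same argument applies to $-z$. Let $K$ decrease to $2(\delta+m\rho)$. $\blacksquare$

### G Proof of Theorem 6

The upper bound in (a) is Theorem 2(a) with $n=N^2$, $m=1$, $\rho=\sqrt{2N}$ and $a=\max(6,\sqrt N)$.

For the lower bounds, write $y=Q^\pi$ and $z=Q-Q^\pi$. Two links *conflict* if they share a port. Before each service slot, except the one in the seeding step below, we insert $D$ idle slots with no arrivals and all links OFF. Such service slots have no arrivals, so the naive view in them is exact. Three operations are available under both MWM and GMM.

- *Set a level.* If $z_\ell\ge0$, we can give $y_\ell$ any nonnegative value without changing $z$. We use single arrivals, or service slots in which only $\ell$ is ON.
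- *Reset.* Serving $\ell$ alone until it is empty in both systems sets $z_\ell=0$.
- *Seed.* Let $\ell$ conflict with an auxiliary link $o$. Reset $\ell$, and repeat the following while $z_\ell\le6D-2$. Reset $o$, set $y_\ell=0$ and $y_o=6D-1$, and wait one idle slot. Send six packets to $\ell$ in each of the next $D$ slots, and turn $\ell$ and $o$ ON only in the last of them. The ideal system serves $\ell$. The naive system sees $z_\ell<6D-1$ packets there and serves $o$. So $z_\ell$ rises by one. The operation ends with $z_\ell=6D-1$.

**(a)** Order the links as they are introduced below, with the auxiliary link first. Call a link $\ell$ *$g$-chargeable* if, from any state, a finite input sets $z_\ell=g$ and changes $z$ only at $\ell$ and earlier links.

Let $J$ be one link, or two links that do not conflict. Suppose that each $j\in J$ precedes $\ell$, conflicts with $\ell$, and is $g_j$-chargeable with $g_j\ge1$. We claim that $\ell$ is $(\sum_{j\in J}g_j-1)$-chargeable.

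Reset $\ell$, and repeat the following while $z_\ell\le\sum_{j\in J}g_j-2$. Charge the links in $J$, the later one first. Set their ideal levels to 1, and set $y_\ell=|J|+1$. Turn ON only $\ell$ and the links in $J$. The ideal system serves $\ell$. The naive system serves $J$, because

$$
|J|+\sum_{j\in J}g_j>|J|+1+z_\ell .
$$

So $z_\ell$ rises by one. This proves the claim.

Index the links by row and column, with columns taken modulo $N$. Seed $(1,1)$ using the auxiliary link $(1,N)$. If $(i,i+d)$ is $g$-chargeable, then $(i,i+d+1)$ and $(i+1,i+d)$ are $(g-1)$-chargeable. These two links do not conflict, and both conflict with $(i+1,i+d+1)$. That link is therefore $(2g-3)$-chargeable. The same step works in the opposite direction along the diagonal.

Traverse the diagonals $d=0,3,\ldots,3(\lfloor N/3\rfloor-1)$, alternately from row 1 to row $N$ and from row $N$ to row 1. Pass from one diagonal to the next within a row, which costs one unit of $g$. All links used are distinct, because the triples $\{d-1,d,d+1\}$ are disjoint modulo $N$ and no step uses $(1,N)$.

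There are $(N-1)\lfloor N/3\rfloor$ diagonal steps. Each of them, even when followed by a change of diagonal, at least doubles $g-4$. Initially $g-4=6D-5\ge D$. This proves the lower bound.

**(b)** Let $\ell=(1,1)$, $o=(1,2)$ and $r=(2,1)$. Seed $\ell$ using $o$, and then reset $o$. Now $z_\ell\ge2$ and $z_o=0$. Set

$$
y_r=1,\qquad y_\ell=z_r+2,\qquad y_o=z_r+3,
$$

and turn these three links ON. In the ideal system, $o$ has the strictly longest queue, so GMM serves $o$ and $r$. In the naive system, $\ell$ has the strictly longest queue, so GMM serves only $\ell$. Hence $z_r$ rises by one. No other operation changes $z_r$, so repeating this makes it unbounded. $\blacksquare$
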